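# A TENSOR ANALYSIS OF MIXED POOLING IN DENSELY CONNECTED ARITHMETIC CIRCUITS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A connection that jumps between blocks of a convolutional network must pool the features it carries, and it need not use the pooling operator of the layers it bypasses. We ask whether two pooling operators in one network can do something that neither does alone. As a measure we take the width that a standard convolutional arithmetic circuit (ConvAC) needs to approximate a bounded score function uniformly. For networks of constant width on $N$ patches with $M$ templates each, we find three regimes. Mixing product and average pooling costs $O(\log N)$. Mixing average and max pooling costs at most a quasi-polynomial in $N$, even with rectifiers and arbitrary real weights. Mixing product and max pooling costs $M^{(1/4+o(1))N}$ in the worst case, and the constant $1/4$ is sharp. Three channels and one max-pooled connection already give a function that is exponentially hard for standard ConvACs under every pooling geometry.

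## 1 INTRODUCTION

Dense connectivity lets a layer read the outputs of many earlier layers. To study its effect on expressive power, Anonymous (2018) added such connections to the ConvACs of Cohen et al. (2016), which have linear activations and product pooling. That work introduced *inter-block* connections, which join layers of different resolution and therefore need a pooling operator of their own. It proposed product, average and max pooling for this purpose. It stated bounds on the gain in width for product pooling, described the polynomial terms added by average pooling, and left max pooling unanalyzed. These networks are unusual within the tensor framework, because one feature map can be pooled in two different ways. Whether the two operators interact does not seem to have been asked.

In Cohen & Shashua (2016), ConvACs were compared with rectifier networks, each network having a single pooling operator. Later work varied the pooling geometry (Cohen & Shashua, 2017) and obtained exponential gains from overlapping receptive fields (Sharir & Shashua, 2018). Recently, Wang et al. (2026) determined the rank that a polynomial decoder can generate from a few latent variables. These results concern exact ranks, which cannot settle our question: a single maximum already produces full rank, with or without products. In the opposite direction, Paul (2026) bounded the entanglement of networks with few nonlinearities, under analyticity assumptions that exclude rectifiers and maxima.

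The closest mathematical precedent comes from communication complexity. Hatami et al. (2022) found a matrix of sign rank three whose discrepancy is exponentially small in the input length. Ahmed et al. (2024) obtained discrepancy $O(n^{-1/6}\log^{3/2}n)$ for $n$ points and $n$ halfplanes, which gives approximate rank $n^{1/3-o(1)}$. We borrow from these works the idea of thresholding a low-dimensional inner product. Embedding their matrices would already give some exponential lower bound for one fixed geometry. A sharp bound requires approximate rank $n^{1-o(1)}$, and we obtain it by proving the optimal order $n^{1-1/r}$ in every dimension $r$. This exponent parallels the one for the combinatorial discrepancy of halfspaces (Alexander, 1990; Matoušek, 1995).

In this work we treat all three pairs of pooling operators. We show that only products combined with maxima yield an exponential gain that survives approximation, and we determine its exponent. We also show that this gain cannot be removed by changing the pooling geometry.

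Section 2 fixes notation and Section 3 defines the networks. Section 4 analyzes the three pairs, and Section 5 studies the gain from a single connection. The proofs are in the appendices.

## 2 PRELIMINARIES

We write $[n]=\{0,\dots,n-1\}$. Throughout, $M\ge2$, $N=2^L$ with $L\ge3$, and
$$\ell=\lceil N\log_2M\rceil+1 .$$
Unless it is explicitly zero, the error $\varepsilon$ lies in $(0,1/2)$. The letters $C,c$ denote positive constants that depend only on their subscripts and may change from line to line.

We view a tensor of order $N$ as a function $h:[M]^N\to\mathbb R$. Its CP rank is the least number of products of univariate functions that sum to $h$. For $I\subseteq[N]$, the matricization $[h]_I$ has rows indexed by the variables in $I$ and columns indexed by the others.

The *approximate rank* $\operatorname{rank}_\varepsilon(H)$ is the least rank of a real matrix within $\varepsilon$ of $H$ in every entry. It cannot increase on passing to a submatrix. A *rectangle* is a set of rows times a set of columns.

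## 3 DENSELY CONNECTED CIRCUITS AS GRID TENSORS

As in Cohen & Shashua (2016), patch $i$ is one of $M$ templates, indexed by $d_i\in[M]$, and the feature vectors of the templates are linearly independent. The first convolution can therefore output any function of $d_i$. Convolutions are $1\times1$ with unshared weights, and pooling windows have size two.

The patches are the leaves, at level $0$, of a complete binary tree. A node $v$ of level $l<L$ receives a vector $\mathbf u_v$ and outputs $\mathbf z_v=A_v\mathbf u_v\in\mathbb R^{r_l}$. The score function $h$ is a linear function of $\mathbf u_{\rm root}$, and the *width* is $\max_l r_l$. In a *standard* ConvAC, $\mathbf u_v$ is the channelwise product of the outputs of the children of $v$.

A *connection* is a triple $(s,t,\pi)$ with $0\le s<t\le L$ and $\pi\in\{\mathrm{prod},\mathrm{avg},\max\}$. At each node $v$ of level $t$, it appends to $\mathbf u_v$ the channelwise $\pi$-pooling of the outputs of the level-$s$ descendants of $v$.

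**Definition 1** *The standard width $w_\varepsilon(h)$ is the least width of a standard ConvAC whose score function $h'$ satisfies $\|h-h'\|_\infty\le\varepsilon$.*

A standard score function is linear in each $\mathbf z_v$. Hence, if $I$ is the set of leaves below a non-root node,
$$w_\varepsilon(h)\ge\operatorname{rank}_\varepsilon[h]_I. \tag{1}$$
The same argument applies to standard ConvACs built on any other binary tree over the patches, that is, with any other *pooling geometry*.

## 4 CIRCUITS WITH MIXED POOLING

### 4.1 PRODUCT AND AVERAGE POOLING

A standard ConvAC can transport sums with the help of a constant channel, so this pair is inexpensive.

**Proposition 1** *A ConvAC of width $r$ with any product- and average-pooled connections has $w_0(h)\le3rL+1$.*

**Proof** See appendix B.1.

### 4.2 AVERAGE AND MAX POOLING

Once maxima are present, exact width is no longer informative. Let $X$ and $Y$ be the integers whose base-$M$ digits are the two halves of the input. With one channel and a final maximum, average pooling computes $\max(1+X,1+Y)$ and product pooling computes $\max(2^X,2^Y)$. Subtracting consecutive rows makes either matrix triangular with nonzero diagonal. Both functions thus have $w_0\ge M^{N/2}$.

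The two cases separate under approximation. In a *rectifier tree network*, each leaf outputs an arbitrary vector function of $d_i$. Each internal node processes the outputs of its children by affine operations and *gates* $\max(a,b)$, and the root outputs $h$. Let $K$ be the largest total number of gates at the nodes of a leaf-to-root path.

This model covers ReLU activations, average and max pooling, dense blocks of any size, and average- or max-pooled connections. With width $r$, one convolution per block and all such connections present, $K=O(rL^2)$.

**Theorem 4.1** *Every rectifier tree network with $\|h\|_\infty\le1$ satisfies*
$$w_\varepsilon(h)\le\left(2^KNM/\varepsilon\right)^{C(K+1)} .$$

**Proof** See appendix B.2.

No bound on the weights or the intermediate values is assumed. For polylogarithmic $r$ the standard width is quasi-polynomial in $N$, however large the exact ranks may be.

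### 4.3 PRODUCT AND MAX POOLING

We call $(L-1,L,\max)$ the *top connection*. It passes the max-pooled last hidden layer to the output layer.

**Theorem 4.2**

*(a) Every ConvAC of width $r$ with arbitrary connections and $\|h\|_\infty\le1$ satisfies*
$$w_\varepsilon(h)\le\varepsilon^{-2}\,\ell^{\,CrL}\,M^{N/4}.$$

*(b) For $N\ge C_\varepsilon$ there is a ConvAC of width $3$, with product-pooled connections and the top connection, such that $0\le h\le1$ and*
$$w_\varepsilon(h)\ge N^{-C_\varepsilon}\,M^{N/4-N/L}.$$

**Proof** See appendices B.3 and B.4.

For fixed $M$ and $\varepsilon$, and for $3\le r=o(N/\log^2N)$, the worst-case standard width is therefore $M^{(1/4+o(1))N}$. The range of $\varepsilon$ in (b) is optimal, since the constant function $1/2$ has error at most $1/2$. Deleting the top connection from this network brings the standard width down to $O(\log N)$, by Proposition 1.

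**Remark 1** If connections read the pooled inputs $\mathbf u_v$ in place of the outputs $\mathbf z_v$, our lower bounds hold with $N/2$ in place of $N$. One builds the same function on half of the patches and uses the extra level to multiply by $1$.

## 5 PRACTICAL IMPLICATIONS

For fixed $r\ge3$, $M$ and $\varepsilon$, the results so far are as follows.

| Operators in the network | Worst-case standard width |
|---|---|
| product and average | $O(\log N)$ |
| average and max, with ReLU | at most $\exp(O(\log^4N))$ |
| product and max | $M^{(1/4+o(1))N}$ |

Much of the last gain is available from the top connection alone, which adds only $r$ parameters.

**Theorem 5.1** *Consider ConvACs of width $r\ge3$ whose only connection is the top connection.*

*(a) If $N\ge C_\varepsilon r$, one of them has $0\le h\le1$ and, for $I$ the first quarter of the leaves,*
$$w_\varepsilon(h)\ge\operatorname{rank}_\varepsilon[h]_I\ge(c_\varepsilon/M)^r\,M^{(1-1/r)N/4}.$$

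*(b) Each of them with $\|h\|_\infty\le1$ satisfies, for the leaf set $I$ of every non-root node,*
$$\operatorname{rank}_\varepsilon[h]_I\le C_r\,\varepsilon^{-2}\ell^{\,Cr}\,M^{(1-1/r)N/4}.$$

**Proof** See appendices B.3 and B.4.

The *weak dense gain* of Anonymous (2018) is the factor by which a standard ConvAC must be widened to realize functions that the dense network produces with positive probability. The bound stated there for product pooling and constant width is $M/r$. In Theorem 5.1(a), all weights in an open neighborhood of our choice give functions within $\varepsilon$ of $h$, and realizing any of them requires width at least $w_\varepsilon(h)$. The weak dense gain of one max-pooled connection is thus exponential in $N$.

A designer might respond by changing the pooling geometry, or by switching to a narrow rectifier network. Neither works in general.

**Theorem 5.2** *For $N\ge C_\varepsilon$ there is a ConvAC of width $3$, whose only connection is the top connection, such that $0\le h\le1$ and the following hold on every binary tree over the patches.*

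*(a) A standard ConvAC within $\varepsilon$ of $h$ has width at least $M^{N/100}$.*

*(b) A rectifier tree network within $\varepsilon$ of $h$ has $K\ge c\,\ell/\log\ell$.*

**Proof** See appendix B.5.

These results have three limits. First, the lower bounds use specially chosen weights of high precision, and say nothing about typical or trained weights. Second, they concern scores rather than decisions: in the example for Theorem 5.1, the set $\{h\ge1/2\}$ is described by the sign of a standard ConvAC of width $r+1$. Third, for fixed $r$ and the top connection alone, we determine the exponent of the matricization ranks, but locate that of $w_\varepsilon$ only between $(1-1/r)/4$ and $1/4$.

## A PRELIMINARY LEMMAS

We use three published results.

- **Muroga (1971).** A threshold function of $V\ge2$ Boolean variables can be written with integer weights and threshold of magnitude at most $2^{CV\log V}$.
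- **Johnson & Lindenstrauss (1984).** For $n\ge2$ unit vectors and $0<\delta<1$, some linear map into dimension at most $C\delta^{-2}\log n$ changes every inner product by at most $\delta$.
- **Chazelle & Welzl (1989).** Any $n$ points of $\mathbb R^r$, $r\ge2$, can be ordered so that each closed halfspace separates at most $C_rn^{1-1/r}$ consecutive pairs.

The first lemma combines a binary comparison with the standard passage from factorization norms to approximate rank (Lee & Shraibman, 2009).

**Lemma 1** *Let $H$ be a matrix with entries in $[-2,2]$ and at most $M^N$ rows and columns in total.*

*(a) Suppose $H$ is partitioned into rectangles of rank at most $\rho$, with each row meeting at most $A$ of them and each column at most $B$. Then $\operatorname{rank}_\varepsilon H\le C\rho^2AB\,\ell/\varepsilon^2$.*

*(b) For real functions $a$ on the rows and $b$ on the columns, there is a partition into rectangles on which $\mathbf 1[a(x)\ge b(y)]$ is constant, with each row and column meeting at most $\ell$ of them.*

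**Proof** (a) In each rectangle, choose among its rows a basis of maximal volume. By Cramer's rule, each row of the rectangle is a combination of this basis with coefficients in $[-1,1]$.

Introduce one coordinate for each rectangle and each of its basis rows. Let $\alpha_x$ hold the coefficients of row $x$, and let $\beta_y$ hold the entries of the basis rows in column $y$. Both are zero on rectangles that they do not meet. Then
$$H(x,y)=\langle\alpha_x,\beta_y\rangle,\qquad\|\alpha_x\|^2\le\rho A,\qquad\|\beta_y\|^2\le4\rho B.$$
Apply Johnson–Lindenstrauss to the normalized vectors, with $\delta=\varepsilon/(2\rho\sqrt{AB})$.

(b) Replace the values of $a$ and $b$ by their positions in the sorted list of distinct values, written with $\ell-1$ bits. Group pairs of unequal strings by their longest common prefix and the next bit of the row string. Group pairs of equal strings by their common value. These groups are the required rectangles. ∎

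The next lemma is a tensor form of the simulation of large threshold weights by Goldmann et al. (1992). Its proof follows ideas of Hofmeister (1996) and Hansen & Podolskii (2010).

**Lemma 2** *Let $n\ge2$, let $a_1,\dots,a_n$ be real functions on sets of size at most $A$, and let $0<\delta<1$. Then $\mathbf 1[\sum_ia_i(y_i)\ge0]$ is uniformly within $\delta$ of a tensor of CP rank at most $(nA/\delta)^C$.*

**Proof** Apply Muroga's theorem to the indicator variables of the values of the $y_i$, and absorb the threshold into $a_1$. We may then assume that the $a_i$ are integers with $|a_i|<2^B$, where $B\le(nA)^C$.

Put $S_j=\sum_i\lfloor a_i/2^j\rfloor$. Then $S_B\le0$ and $0\le S_j-2S_{j+1}\le n$. In particular, $S_{j+1}\ge0$ implies $S_j\ge0$. Telescoping gives
$$\mathbf 1[S_0\ge0]=\mathbf 1[S_B=0]+\sum_{j<B}\sum_{p=0}^n\sum_{q=1}^n\mathbf 1[S_j=p]\,\mathbf 1[S_{j+1}=-q].$$

Each indicator on the right has the form $\mathbf 1[E=0]$, where $E=\sum_ie_i(y_i)$ is a sum of integers with $|E|\le n2^{B+1}$. Replace it by the fraction of the first $s$ primes that divide $E$. This number lies in $[0,1]$ and has error at most $\log_2(n2^{B+1})/s$. Some $s\le(nA/\delta)^C$ therefore makes the total error at most $\delta$.

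For a prime $p$, the indicator $\mathbf 1[p\mid E]$ is a function of $Z=\sum_i(e_i\bmod p)\in[np]$. By Vandermonde interpolation, it is a linear combination of the rank-one tensors $k^Z$ for $1\le k\le np$. The first $s$ primes are $O(s^2)$, and CP rank is subadditive and submultiplicative under entrywise operations. The bound follows. ∎

For the lower bounds, write $\mathbf e(s)=\exp(2\pi is)$ and use the convention $\psi(s)=\int\hat\psi(\theta)\mathbf e(\theta s)\,d\theta$. Define the ramp
$$\kappa(s)=\min(1,\max(0,s+1)),\qquad\text{so that}\qquad\kappa(t-u)=\max(u,t+1)-\max(u,t).$$
We need a test function that has no low frequencies but correlates with every approximation of the ramp.

**Lemma 3** *There are a real Schwartz function $\psi$ and numbers $a>0$, $m_0\ge2$, depending only on $\varepsilon$, with the following properties. The transform $\hat\psi$ is supported in $a\le|\theta|\le1/2$. Moreover, let $u\in\mathbb R$, and let $J\subset\mathbb Z$ be finite and contain all integers within $m_0$ of $u$. If $|b_t-\kappa(t-u)|\le\varepsilon$ for all $t\in J$, then*
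$$\sum_{t\in J}\psi(t-u)\,b_t\ge1 .$$

**Proof** Take a real even Schwartz function $g$ with $g(0)=1$ and $\hat g$ supported in $1\le|\theta|\le2$. For $\Lambda>1$ put
$$\varphi(s)=\frac{g(s/\Lambda)-g(s)}{s}.$$
This is an odd Schwartz function. Its transform vanishes at $0$ and at infinity, and the derivative of the transform is a multiple of $\Lambda\hat g(\Lambda\theta)-\hat g(\theta)$. Hence $\hat\varphi$ is supported in $1/\Lambda\le|\theta|\le2$.

The Lipschitz bound and the decay of $g$, applied separately on $[0,1]$, $[1,\Lambda]$ and $[\Lambda,\infty)$, give
$$\int_0^\infty\left|\varphi(s)-s^{-1}\mathbf 1_{[1,\Lambda]}(s)\right|ds=O(1)$$
uniformly in $\Lambda$. We can therefore fix $\Lambda$ so that
$$\beta:=\int_0^\infty\varphi-\varepsilon\int_{\mathbb R}|\varphi|=(1-2\varepsilon)\log\Lambda+O(1)>0 .$$

Let $\psi(s)=\varphi(s/S)$. The function $\varphi\mathbf 1_{[0,\infty)}-\varepsilon|\varphi|$ is integrable and has bounded variation. Also, $\kappa(t-u)$ differs from $\mathbf 1[t\ge u]$ for at most one integer $t$. Comparing a Riemann sum with its integral gives
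$$\sum_{t\in\mathbb Z}\big(\psi(t-u)\kappa(t-u)-\varepsilon|\psi(t-u)|\big)=S\beta+O_\varepsilon(1),$$
uniformly in $u$ and $S$. Fix $S\ge4$ so that this sum is always at least $2$, and put $a=1/(S\Lambda)$.

Finally, choose $m_0$ so that $\sum_{|t-u|>m_0}|\psi(t-u)|\le1$ for all $u$. Dropping the terms outside $J$ loses at most $1$, and each remaining term is at most $\psi(t-u)b_t$. ∎

The following is a case of the double large sieve (Bombieri & Iwaniec, 1986). We prove it by the method of Gallagher (1967).

**Lemma 4** *Let $p_j=\exp(j/m)$ for $j\in[m]$, and let $0<a\le|\theta|\le1/2$. The matrix with entries $\mathbf e(-\theta mp_jp_k)$ has squared operator norm at most $C_am$.*

**Proof** The points $p_j$ lie in $[1,3]$ and are $1/m$-separated. Thus the frequencies $\lambda_j=-\theta mp_j$ are $a$-separated and satisfy $|\lambda_j|\le2m$. For $f(y)=\sum_j\alpha_j\mathbf e(\lambda_jy)$,
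$$\int_1^4|f|^2\le C\int_{\mathbb R}|f(y)|^2e^{-\pi y^2}dy=C\sum_{j,k}\alpha_j\bar\alpha_ke^{-\pi(\lambda_j-\lambda_k)^2}\le C_a\|\alpha\|^2 .$$
The same computation gives $\int_1^4|f'|^2\le C_am^2\|\alpha\|^2$.

The intervals $I_k=[p_k,p_k+1/m)$ are disjoint and lie in $[1,4]$. By Cauchy–Schwarz,
$$|f(p_k)|^2\le2m\int_{I_k}|f|^2+\frac2m\int_{I_k}|f'|^2 .$$
Summing over $k$ proves the lemma. ∎

**Lemma 5** *Let $m\ge m_0$, let $\mathcal X,\mathcal Y\subseteq[m]^r$ be nonempty, and let $J=\{0,\dots,9rm\}$. For $x\in\mathcal X$, $y\in\mathcal Y$ and $t\in J$, define*
$$U(x,y)=m\sum_{j\in[r]}\exp\frac{x_j+y_j}{m},\qquad H_t(x,y)=\kappa\big(t-U(x,y)\big).$$

*(a) The block row $H=(H_t)_{t\in J}$ has $\operatorname{rank}_\varepsilon H\ge c_\varepsilon^{\,r}\,|\mathcal X||\mathcal Y|/m^{r+1}$.*

*(b) Some $t\in J$ has $\operatorname{rank}_\varepsilon H_t\ge c_\varepsilon^{\,r}\,|\mathcal X||\mathcal Y|/m^{r+2}$.*

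**Proof** Put $\Psi_t(x,y)=\psi(t-U(x,y))$ and $E_\theta(x,y)=\mathbf e(-\theta U(x,y))$. Then
$$\Psi_t=\int_{-1/2}^{1/2}\hat\psi(\theta)\,E_\theta\,\mathbf e(\theta t)\,d\theta .$$
On the support of $\hat\psi$, the matrix $E_\theta$ is a submatrix of the $r$-th Kronecker power of the matrix in Lemma 4. Parseval's identity gives, for every vector $\alpha$,
$$\sum_{t\in\mathbb Z}\|\alpha^{\mathsf T}\Psi_t\|^2=\int|\hat\psi(\theta)|^2\,\|\alpha^{\mathsf T}E_\theta\|^2d\theta\le(C_\varepsilon m)^r\|\alpha\|^2 .$$
Hence the block row $\Psi=(\Psi_t)_{t\in J}$, and each of its blocks, has operator norm at most $(C_\varepsilon m)^{r/2}$.

Let $B_t$ be entrywise within $\varepsilon$ of $H_t$, so that its entries lie in $[-2,2]$. Since $rm\le U\le8rm$, Lemma 3 applies at every $(x,y)$. It gives
$$\sum_{t\in J}\langle\Psi_t,B_t\rangle\ge|\mathcal X||\mathcal Y| .$$

We now use the inequality $|\langle P,Q\rangle|\le\|P\|_{\rm op}\sqrt{\operatorname{rank}Q}\,\|Q\|_F$. If the block row $(B_t)_{t\in J}$ has rank $R$, then
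$$|\mathcal X||\mathcal Y|\le(C_\varepsilon m)^{r/2}\cdot2\sqrt{R\,|J|\,|\mathcal X||\mathcal Y|}.$$
If instead each $B_t$ has rank at most $R$, applying the inequality block by block gives the same bound with $|J|^2$ in place of $|J|$. Both claims follow from $|J|\le10rm$. ∎

## B DEFERRED PROOFS

### B.1 PROOF OF PROPOSITION 1

Fix a node $v$ of level $l$. For each $s\le l$ and each channel of layer $s$, consider the product $P$ and the sum $S$ of that channel over the level-$s$ nodes in the subtree of $v$. The standard network outputs at $v$:

- the constant $1$;
- every $P$;
- for every $S$, the pair $(S,1)$ if $v$ is a left child, and $(1,S)$ if it is a right child.

Product pooling gives the parent the constant, all the products, and the sums of both children. The parent's input in the original network is linear in these quantities. So is everything that the parent must output, and induction completes the construction. It uses at most $3rL+1$ channels. ∎

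In particular, three channels suffice to carry one sum of functions of the leaves together with the constant $1$.

### B.2 PROOF OF THEOREM 4.1

**Fixing the gates.** There are $G\le NK$ gates. Order them so that each comes after all gates on which it depends. For $\sigma\in\{0,1\}^G$, replace each gate $g=\max(a,b)$ by $a$ if $\sigma_g=1$, and by $b$ otherwise. The network becomes affine in the leaf outputs.

In this affine network, the output of leaf $i$ is transformed by linear maps that depend only on the bits of $\sigma$ along its path to the root. A constant introduced at a node can be assigned to a fixed leaf below that node. The difference $a-b$ at gate $g$ therefore has the form
$$\Delta_g(d,\sigma)=\sum_{i\text{ below }g}a_{g,i}(y_{g,i}).$$
Here $y_{g,i}$ consists of $d_i$ and those bits on the path of $i$ that precede $g$, so it takes at most $M2^K$ values. The output $h_\sigma(d)$ has the same form.

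Let $\chi_g^1=\mathbf 1[\Delta_g\ge0]$ and $\chi_g^0=1-\chi_g^1$. For each $d$, induction along the order of the gates shows that exactly one pattern $\sigma^*$ has $\prod_g\chi_g^{\sigma_g}=1$. It satisfies $h_{\sigma^*}(d)=h(d)$.

**Approximation.** Put $\delta=\varepsilon/(16N(K+1))$ and $\eta=\varepsilon/4$. Lemma 2 gives a $\delta$-approximation $T_g^1$ of $\chi_g^1$ whose CP rank in the variables $y_{g,i}$ is at most
$$R=(2^KNM/\varepsilon)^C.$$
Set $T_g^0=1-T_g^1$. In the same way, let $Q_j$ be a $\delta$-approximation of $\mathbf 1[h_\sigma\ge-1+j\eta]$ of rank at most $R$. Define
$$Q=-1+\eta\sum_{j=1}^{\lfloor2/\eta\rfloor}Q_j,\qquad h'(d)=\sum_\sigma Q(d,\sigma)\prod_gT_g^{\sigma_g}(d,\sigma).$$
Then $|Q|\le2$ everywhere, and $|Q(d,\sigma^*)-h(d)|\le\eta+2\delta$. Moreover,
$$\sum_\sigma\Big|\prod_gT_g^{\sigma_g}-\prod_g\chi_g^{\sigma_g}\Big|\le\sum_\sigma\prod_g(\chi_g^{\sigma_g}+\delta)-1=(1+2\delta)^G-1\le\frac\varepsilon4 .$$
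The equality follows by summing the bits in reverse order, because $\chi_g^0$ and $\chi_g^1$ sum to $1$ and depend only on earlier bits. Consequently $\|h-h'\|_\infty\le\varepsilon/2+\eta+2\delta\le\varepsilon$.

**Realization.** Expand $Q$ and all the $T_g^{\sigma_g}$ into rank-one terms. Label each internal node by listing, for each of its gates $g$, the bit $\sigma_g$ and the index of a term of $T_g^{\sigma_g}$. The label of the root also includes the index of a term of $Q$. Collecting the factors that belong to each leaf gives
$$h'(d)=\sum_{\text{labelings}}\ \prod_{i\in[N]}\phi_i(d_i,\text{ labels of the ancestors of }i).$$

Index the channels of a node $v$ by the labelings $\tau$ of its proper ancestors. A leaf $i$ outputs $\phi_i(d_i,\tau)$. An internal node $v$ with children $v_0,v_1$ outputs
$$z_v(\tau)=\sum_{\lambda}z_{v_0}(\tau,\lambda)\,z_{v_1}(\tau,\lambda),$$
where $\lambda$ ranges over the labels of $v$. This is product pooling followed by a linear map, and the root outputs $h'$. After padding with zero channels, we have a standard ConvAC of width at most $(2R+2)^K(1+8R/\varepsilon)$. ∎

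### B.3 PROOF OF THE LOWER BOUNDS IN THEOREMS 4.2 AND 5.1

**Theorem 5.1(a).** Let $k=\lfloor N/(4r)\rfloor$ and $m=M^k$. The assumption on $N$ ensures $m\ge m_0$. In each of the first two quarters of the leaves, choose $r$ disjoint groups of $k$ digits. Read them as vectors $x,y\in[m]^r$, and read the second half as an integer $t\in[M^{N/2}]$. With $U$ as in Lemma 5, define
$$h=\max(U,t+1)-\max(U,t)=\kappa(t-U). \tag{2}$$

Each term $\exp((x_j+y_j)/m)$ is a product of one factor per leaf of the first half, where unused leaves contribute $1$. Channel $j$ computes this product using identity convolutions. The left node of level $L-1$ can then output $(U,U)$. In the second half, three channels carry $t$ and $1$, and the right node outputs $(t+1,t)$. The top connection with output weights $(1,-1)$ gives (2).

Since $M^{N/2}\ge m^{2r}>9rm$, every $t\in J$ occurs. Thus $[h]_I$ contains the block row of Lemma 5(a) with $\mathcal X=\mathcal Y=[m]^r$. By (1),
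$$w_\varepsilon(h)\ge\operatorname{rank}_\varepsilon[h]_I\ge c_\varepsilon^{\,r}m^{r-1}. \tag{3}$$
The claim follows from $k\ge N/(4r)-1$. ∎

**Theorem 4.2(b).** Let $D$ be the power of two with $L/4<D\le L/2$. We realize (2) in dimension $D$ using only three channels.

Split each of the first two quarters into $D$ subtrees with $k=N/(4D)$ leaves each. These encode the coordinates of $x,y\in[m]^D$, where $m=M^k$. For large $N$ we have $D\ge3$ and $m\ge m_0$, and the subtrees have height at least $D$. Each leaf of the first half contributes a factor to exactly one term $\exp((x_j+y_j)/m)$.

In the first half, use the channels as follows.

- The first carries the product of these factors over the leaves below the node.
- The second carries $1$.
- In layer $j\in[D]$, the third equals the first inside the two subtrees that encode $x_j$ and $y_j$, and equals the second elsewhere.

The connection $(j,L-1,\mathrm{prod})$ then delivers $\exp((x_j+y_j)/m)$ to the left node of level $L-1$. That node can output $(U,U)$, and the rest of the construction is unchanged. Now (3), with $D$ in place of $r$, gives
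$$w_\varepsilon(h)\ge c_\varepsilon^{\,D}M^{(1-1/D)N/4}\ge N^{-C_\varepsilon}M^{N/4-N/L}.\qquad∎$$

### B.4 PROOF OF THE UPPER BOUNDS IN THEOREMS 4.2 AND 5.1

**Theorem 4.2(a).** Let $x,y$ be the two halves of the input. Then $h$ is a linear combination of at most $rL$ terms $a(x)b(y)$, at most $rL$ terms $\max(a(x),b(y))$, and terms $a(x)+b(y)$.

Apply Lemma 1(b) to each maximum and take the common refinement. Each row and column meets at most $\ell^{rL}$ rectangles, and $h$ has rank at most $rL+2$ on each. By Lemma 1(a), $h$ is within $\varepsilon$ of
$$\sum_{j\in[R]}f_j(x)g_j(y),\qquad R\le\varepsilon^{-2}\ell^{\,CrL}. \tag{4}$$

We realize (4) with width $RM^{N/4}$. The indicator of an assignment to a subtree is the product of indicators for its two halves. Layers $0,\dots,L-3$ can therefore supply each node of level $L-2$ with all indicators of its quarter, using at most $M^{N/4}$ channels.

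Write $x=(x',x'')$ in quarters. Index the channels of layer $L-2$ by $(j,\xi)\in[R]\times[M]^{N/4}$. The first two nodes output $\mathbf 1[x'=\xi]$ and $f_j(\xi,x'')$, respectively. Their parent sums the products over $\xi$ and obtains $f_j(x)$. The second half computes $g_j(y)$ in the same way, and the root outputs (4). ∎

**Theorem 5.1(b).** For a node of level at most $L-3$, the matricization has at most $M^{N/8}$ rows. For a node of level $L-1$, the proof of (4) applies with $r$ in place of $rL$.

It remains to consider a node $v$ of level $L-2$. Its $n=M^{N/4}$ rows give points $\mathbf z_v(x)\in\mathbb R^r$, which we order by the Chazelle–Welzl theorem. Fix a column. The output of the parent of $v$ is linear in $\mathbf z_v$, and the output of the other node of level $L-1$ is constant. Each of the $r$ maxima is therefore decided by a halfspace in $\mathbf z_v$, or has a constant outcome.

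Hence the rows split into at most $C_rn^{1-1/r}$ intervals on which this column is an affine function of $\mathbf z_v$. Split each interval into at most $2\ell$ dyadic intervals.

For each dyadic interval, form the rectangle consisting of its rows and all columns that use it. These rectangles partition the matrix and have rank at most $r+1$. Each row meets at most $\ell$ of them, and each column meets at most $C_r\ell\,n^{1-1/r}$. Lemma 1(a) bounds the approximate rank by $C_r\varepsilon^{-2}\ell^3n^{1-1/r}$. ∎

### B.5 PROOF OF THEOREM 5.2

Put $n=N/2$, $q=M^{\lfloor n/40\rfloor}$ and $\delta=2^{-14}$. Choose $\omega_i\in[q]^3$ independently and uniformly for $i\in[n]$. For $A\subseteq[n]$, let
$$S_A=\Big\{\sum_{i\in A}d_i\omega_i:\ d_i\in[M]\Big\}.$$
We claim that, with positive probability,
$$|S_A|\ge\delta q^3/M\quad\text{for every }A\text{ with }|A|\ge n/3. \tag{5}$$

Fix $A$ and reveal its vectors one at a time, starting from $S=\{0\}$. A step replaces $S$ by $S'=\bigcup_{j\in[M]}(S+j\omega)$, which contains $S$. Two distinct pairs $(s,j)$ and $(s',j')$ produce the same point with probability at most $q^{-3}$. The expected number of colliding pairs is thus at most $M^2|S|^2/(2q^3)$. By Markov's inequality,
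$$\Pr\big[\,|S'|<\tfrac34M|S|\,\big]\le2M|S|/q^3 .$$

Call a step *bad* if $|S|<\delta q^3/M$ and $|S'|<\frac34M|S|$. Given the past, a step is bad with probability at most $2\delta$.

Suppose $A$ violates (5). Then every step that is not bad multiplies $|S|$ by at least $\frac34M\ge\sqrt M$. There are at most $6\log_Mq\le n/6$ such steps, so at least $n/6$ steps are bad. This has probability at most $2^n(2\delta)^{n/6}$. The union bound over $A$ is $4^n2^{-13n/6}<1$, which proves the claim.

Fix vectors satisfying (5), and let $m=nMq$, so that every $S_A$ lies in $[m]^3$. Define $h$ by (2), with
$$U=m\sum_{j\in[3]}\exp\Big(\frac1m\sum_{i\in[n]}d_i\omega_{i,j}\Big).$$
As in B.3, this function is computed with width $3$ and the top connection. It does not depend on $\varepsilon$. For large $N$ we have $m\ge m_0$ and $M^n>27m$.

**(a)** In any binary tree over the patches, descend from the root, always moving to a child that has at least half of the current leaves from $[n]$. We reach a node $v$ whose leaf set $I$ satisfies $n/3\le|I\cap[n]|\le2n/3$.

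Apply Lemma 5(b) with $r=3$, $\mathcal X=S_{I\cap[n]}$ and $\mathcal Y=S_{[n]\setminus I}$. Fixing the second half of the input to encode the resulting $t$ exhibits $H_t$ as a submatrix of $[h]_I$. Therefore, for $N\ge C_\varepsilon$,
$$\operatorname{rank}_\varepsilon[h]_I\ge\frac{c_\varepsilon\,q^6}{M^2m^5}=\frac{c_\varepsilon\,q}{n^5M^7}\ge M^{N/100}. \tag{6}$$
Inequality (1) for this tree proves (a).

**(b)** Let $h'$ be computed by a rectifier network on the same tree, with $\|h-h'\|_\infty\le\varepsilon$. There are at most $K$ gates at the proper ancestors of $v$. Process them in order of evaluation, maintaining a partition of $[h']_I$ into rectangles.

Consider a rectangle on which the outcomes of the gates already processed are constant. There, the arguments of the next gate are affine in the output of $v$ and the outputs of the subtrees hanging off its path to the root. Their difference is a function of the row plus a function of the column. Lemma 1(b) refines the rectangle so that the outcome of this gate is constant too.

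At the end, each row and column meets at most $\ell^K$ rectangles, and $h'$ has rank at most $2$ on each. Put $\varepsilon'=(1/2-\varepsilon)/2$. By Lemma 1(a) and (6), applied with error $\varepsilon+\varepsilon'<1/2$,
$$M^{N/100}\le\operatorname{rank}_{\varepsilon+\varepsilon'}[h]_I\le\operatorname{rank}_{\varepsilon'}[h']_I\le C_\varepsilon\,\ell^{\,2K+1}.$$
For $N\ge C_\varepsilon$, taking logarithms gives $K\ge c\,\ell/\log\ell$. ∎
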